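# Optimizing a Doubly Robust MMD Penalty Can Lose Every Polynomial Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein et al. (2022) learn invariant predictors under missing nuisances by adding $\lambda$ times an estimated MMD to the log loss. We bound, from above and below, the worst-case excess test loss of the predictor that this produces. We work at the population level with unrestricted predictors, on a class of distributions that includes their simulation. With a Gaussian kernel and an exact penalty, the excess is $\exp(-\Theta(\sqrt{\log\lambda}))$. If the two auxiliary models have small errors $\epsilon_G,\epsilon_m$ in generic fixed directions, their doubly robust penalty leaves excess $\exp(-\Theta(\sqrt{\log(1/\epsilon_G\epsilon_m)}))$ at the best $\lambda$. Their two singly robust penalties, self-normalized, reach $O(\epsilon_G)$ and $O(\epsilon_m)$. For every kernel in a broad translation-invariant class, the doubly robust excess is $\Omega((\epsilon_G\epsilon_m)^{2/3})$, and the Laplace kernel attains this up to logarithms. Correcting samples rather than pairs gives $O(\epsilon_G\epsilon_m)$ for Gaussian, Cauchy and Laplace kernels.

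**Keywords:** invariant representations, missing data, double robustness, MMD, lower bounds

## 1 Introduction

When a disease and a demographic attribute go together in training data, a classifier can lean on the attribute and then fail in a population where the two come apart. One remedy is to make the model independent of this *nuisance* given the label (Veitch et al., 2021; Makar et al., 2022; Puli et al., 2022).

Goldstein et al. (2022) do this when the nuisance is often unrecorded. They penalize the maximum mean discrepancy (MMD) and estimate it in three ways: by inverse weighting (IP), by regression (REG), and by a doubly robust combination (DR). Their guarantees concern exact independence and an exactly correct auxiliary model. In practice the penalty weight $\lambda$ is finite and both auxiliary models are somewhat wrong. We ask how far the guarantees extend to this situation, given unlimited data and perfect optimization.

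First, we bound the excess test loss as a function of $\lambda$, for distributions with separate label and nuisance features. With a Gaussian kernel it decays more slowly than every power of $\lambda$, even in the original simulation. Next, we show that generic small errors in the two models cap the useful value of $\lambda$ for DR. There is no such cap for IP or REG, so DR can be superpolynomially worse than both estimators that it combines. Finally, we show that a different way of combining them recovers the product of the two model errors.

## 2 Notation and background

**Notation.** The label $Y$ and nuisance $Z$ take values $\pm1$. The features are $X$, and $W=(X,Y)$. The nuisance is observed when $\Delta=1$. A predictor $h$ outputs a logit from $X$, possibly using independent randomness. Its loss is $\ell(Yh)$, where $\ell(t)=\log(1+e^{-t})$. Unmarked expectations are under the training distribution. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on the distribution and the kernel.

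**Modeling under spurious correlations.** The family $\mathcal F$ has uniform $Y$, a fixed $P(X\mid Y,Z)$ and an arbitrary $P(Z\mid Y)$. In training, $P(Z=Y\mid Y)=(1+\beta)/2$ with $0<\beta<1$. We write $R_\beta$ for the training risk. Replacing $\beta$ by $0$ or $-\beta$ gives the risks $R_0$ and $R_{-\beta}$, and $\mathbb E_0$ denotes expectation at $\beta=0$.

**Assumptions and scope.** We assume the following throughout.

1. The features split as $X=(U,V)$, with $P(X\mid y,z)=P_y\otimes Q_z$ and $Q_+\ne Q_-$.
2. The logit $T=\log\frac{dP_+}{dP_-}(U)$ is finite and has a density $p_y$ given $Y=y$. Thus $p_y(t)=e^{yt/2}p(t)$, where $p=\sqrt{p_+p_-}$. We require $\mathbb Ee^{|T|}<\infty$ and $p(t)\ge c_0e^{-\kappa t^2/2}$ for some $c_0,\kappa>0$.
3. The kernel is $k(t-t')=\int e^{i\xi(t-t')}S(\xi)\,d\xi$ for an even continuous probability density $S$. The function $k(t)$ is Lipschitz and nonincreasing in $|t|$.

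Since $T\perp Z\mid Y$, the predictor $T$ has the same risk $R^\star$ throughout $\mathcal F$. It is also the Bayes logit at $\beta=0$. Hence $R^\star$ is the minimax risk over $\mathcal F$, and an invariant predictor attains it. We study the *excess*

$$\mathcal E(h)=\sup_{P\in\mathcal F}\mathbb E_P\,\ell(Yh)-R^\star .$$

**Measuring dependence.** For bounded functions $\alpha_1,\alpha_2$ of $W$, with primes marking an independent copy, define

$$\langle\alpha_1,\alpha_2\rangle_h=\sum_y\mathbb E[\alpha_1(W)\alpha_2(W')k(h-h')\mid Y=Y'=y].$$

The corresponding seminorm satisfies

$$\|\alpha\|_h^2=\sum_y\int\big|\mathbb E[\alpha e^{i\xi h}\mid y]\big|^2S(\xi)\,d\xi. \tag{1}$$

For a pair of functions $q=(q_+,q_-)$, put $d_q=q_+/\mathbb E[q_+\mid Y]-q_-/\mathbb E[q_-\mid Y]$. Let $m_z=P(Z=z\mid W)$ and $d=d_m$. Then, for any function $F$,

$$\mathbb E[dF(h)\mid y]=\mathbb E[F(h)\mid y,Z=1]-\mathbb E[F(h)\mid y,Z=-1].$$

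So $\mathrm{FULL}(h)=\|d\|_h^2$ is the full-data penalty: the squared MMD between the nuisance groups, summed over labels.

**Estimation under missingness.** Assume $\Delta\perp Z\mid W$ and $G=P(\Delta=1\mid W)>0$. Write the errors of the auxiliary models $\hat G,\hat m$ as

$$r:=G/\hat G=1+\epsilon_G\,a(W),\qquad \hat m_+=1-\hat m_-=m_++\epsilon_m\,b(W),\qquad |a|,|b|\le1 .$$

Set $\epsilon=\epsilon_G\epsilon_m$. Three estimators have population values of the form $\|d_q\|_h^2$, each normalized by its own estimate of $P(Z\mid Y)$.

| Penalty | $q_z$ | Bound $\delta$ on $\lvert q_z-m_z\rvert$ |
|---|---|---|
| IP | $rm_z$ | $\epsilon_G$ |
| REG | $\hat m_z$ | $\epsilon_m$ |
| SQ | $\hat m_z+r(m_z-\hat m_z)$ | $\epsilon$ |

The first two are from Goldstein et al. The third corrects each sample and then squares. It replaces $\mathbf 1\{Z=z\}$ by $\hat m_z+\Delta(\mathbf 1\{Z=z\}-\hat m_z)/\hat G$ in the full-data estimator.

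The DR estimator of Goldstein et al. (their Proposition 5) instead corrects each *pair* of samples. Its term for groups $z,z'$ has mean

$$\frac{1}{n_zn_{z'}}\,\mathbb E\big[\big(rr'm_zm'_{z'}-(rr'-1)\hat m_z\hat m'_{z'}\big)k(h-h')\mid Y=Y'=y\big].$$

Here $n_z=\mathbb E[\hat m_z+r(m_z-\hat m_z)\mid Y]$ is the doubly robust normalizer. Let $u=\sum_z zm_z/n_z$ and $\hat u=\sum_z z\hat m_z/n_z$. Summing the terms with signs $zz'$ gives

$$\mathrm{DR}(h)=\|ru\|_h^2-\|r\hat u\|_h^2+\|\hat u\|_h^2 .$$

We have $\mathrm{SQ}(h)=\|ru-r\hat u+\hat u\|_h^2$ and $\hat u-u=\epsilon_mb/(n_+n_-)$. Expanding the square yields

$$\mathrm{DR}(h)=\mathrm{SQ}(h)-\epsilon D(h),\qquad D(h)=2\Big\langle a\hat u,\frac{rb}{n_+n_-}\Big\rangle_h . \tag{2}$$

## 3 Test performance of the penalized objective

For each penalty, the objective is to minimize

$$J(h)=R_\beta(h)+\lambda\cdot\mathrm{penalty}(h).$$

We say that a bound holds for *solutions* if, for some $\zeta>0$, it holds for every $h$ with $J(h)\le\inf J+\zeta$. This covers exact minimizers and the tail of every minimizing sequence. Randomization is only a convenience. The infimum is the same over any class of deterministic predictors that is dense in $L^1$ (Appendix A), so all results apply to such classes.

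### 3.1 A finite weight leaves room for spurious prediction

Let $\bar S(\omega)=\int\xi^2e^{-(\xi-\omega)^2/\kappa}S(\xi)\,d\xi$, and define

$$\Phi_-(\lambda)=\sup_{\omega\ge0}\frac{e^{-2\pi\omega}}{1+\lambda\bar S(\omega)},\qquad \Phi_+(\lambda)=(\log\lambda)^{10}\,\sup_{\omega\ge0}\frac{e^{-2\pi\omega}}{1+\lambda S(\omega)} .$$

**Proposition 1.** *Solutions for the FULL penalty satisfy $\mathcal E(h)\ge R_{-\beta}(h)-R^\star\ge c\,\Phi_-(\lambda)$ for all $\lambda\ge0$. They satisfy $\mathcal E(h)\le C\,\Phi_+(\lambda)$ for all $\lambda\ge2$.*

The proofs are in Appendices B and C. The constant $\pi$ comes from the poles of the sigmoid at $\pm i\pi$. Because of them, nuisance dependence that oscillates at frequency $\omega$ along the logit axis changes the loss with strength $e^{-\pi\omega}$. A Gaussian kernel responds far more weakly at high frequency, so the optimizer profits from dependence that the penalty barely detects.

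### 3.2 Failures of the pairwise doubly robust penalty

Call the error directions $(a,b)$ *nondegenerate* if, for some measurable $\chi:\mathbb R\to[-1,1]$,

$$\frac{\partial}{\partial s}\langle ad,b\rangle_{T+s\chi(T)}\Big|_{s=0}\ne0 . \tag{3}$$

Section 4.3 shows that this holds on an open dense set of directions.

**Proposition 2.** *Fix nondegenerate $(a,b)$. For all sufficiently small $\epsilon_G,\epsilon_m>0$ and every $\lambda\ge0$, solutions for the DR penalty satisfy*

$$\mathcal E(h)\ge c\,\big[\Phi_-(\lambda)+\min(1,\lambda\epsilon)^2\big].$$

*Here $c$ and the smallness threshold may also depend on $(a,b)$. For arbitrary $(a,b)$, sufficiently small errors and $\lambda\ge2$, solutions satisfy*

$$\mathcal E(h)\le C\,\big[\Phi_+(\lambda)+(\lambda\epsilon)^2\big].$$

The proof is in Appendix D. A small $\lambda$ permits spurious prediction, while a large $\lambda$ makes the optimizer follow the error term $D$ in (2). Since $\Phi_-(\lambda)\ge c/(1+\lambda)$, the lower bound gives

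$$\mathcal E(h)\ge c\,(\epsilon_G\epsilon_m)^{2/3}$$

for every $\lambda$ and each kernel satisfying Assumption 3. No rule for tuning $\lambda$ avoids this.

### 3.3 Penalties that keep the accuracy of their models

**Proposition 3.** *Consider IP, REG or SQ, with $\delta$ as in Section 2. If $\delta$ is sufficiently small and $\lambda\ge2$, solutions satisfy*

$$\mathcal E(h)\le C\,[\Phi_+(\lambda)+\delta].$$

The proof is in Appendix C. The model error is not multiplied by $\lambda$, because each of these penalties is nonnegative and vanishes at some predictor close to $T$.

## 4 Examples

### 4.1 Example 1: The original simulation

Experiment 1 of Goldstein et al. codes $Y,Z$ as $0$ or $1$ and draws $X\sim\mathcal N((Y-Z,Y+Z),\sigma_X^2I)$. It trains at $\beta=0.8$ and tests at $-\beta$.

The coordinates $U=(X_1+X_2)/2$ and $V=(X_2-X_1)/2$ are $Y$ and $Z$ plus independent Gaussian noises. Given the label, $T\sim\mathcal N(\pm v/2,v)$ with $v=2/\sigma_X^2$. So Assumptions 1 and 2 hold with $\kappa=\sigma_X^2/2$. The lower bound in Proposition 1 holds on the test distribution of that experiment.

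### 4.2 Example 2: Three kernels

Let $\theta=\min(1,2\pi/\sigma)$. The table gives the excess up to logarithmic factors, with nondegenerate errors in the last column. The calculations are in Appendix E.

| Kernel $k(t)$ | FULL at weight $\lambda$ | DR at the best $\lambda$ |
|---|---|---|
| Laplace, $e^{-\lvert t\rvert/\sigma}$ | $\lambda^{-1}$ | $\epsilon^{2/3}$ |
| Cauchy, $(1+t^2/\sigma^2)^{-1}$ | $\lambda^{-\theta}$ | $\epsilon^{2\theta/(2+\theta)}$ |
| Gaussian, $e^{-t^2/2\sigma^2}$ | $e^{-2\pi\sqrt{K\log\lambda}}$ | $e^{-2\pi\sqrt{K\log(1/\epsilon)}}$ |

In the Gaussian row, the upper bounds have $K=2/\sigma^2$ and the lower bounds have $K=2/\sigma^2+\kappa$. When Assumption 2 holds for every $\kappa>0$, as for $p(t)\propto e^{-2|t|}$, this determines the leading constant in the exponent.

For all three kernels $\Phi_+(\lambda)\to0$. At large $\lambda$, IP, REG and SQ therefore reach $O(\epsilon_G)$, $O(\epsilon_m)$ and $O(\epsilon_G\epsilon_m)$. In particular, take a Gaussian kernel and $\epsilon_G=\epsilon_m\to0$. Then IP and REG have excess $O(\epsilon_G)$, while DR at its best weight has excess $\epsilon_G^{o(1)}$.

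### 4.3 Example 3: One model is correct at every point

Take

$$a=\mathbf 1\{Y=1,\ d>0,\ T<0\},\qquad b=-\mathbf 1\{Y=1,\ d>0,\ T>0\},\qquad \chi(t)=\mathbf 1\{t>0\}.$$

Both models are valid probabilities for $\epsilon_m\le1/2$, because $\hat G\le G$ and $m_+>1/2$ wherever $b\ne0$. The function $d$ depends only on $(V,Y)$. So, for some $c_1>0$,

$$\langle ad,b\rangle_{T+s\chi(T)}=-c_1\,\mathbb E[\mathbf 1\{T<0<T'\}\,k(T'-T+s)\mid Y=Y'=1].$$

On $[0,\infty)$ the kernel is Lipschitz and decreases from $1$ to $0$, and $T$ has a positive density. At $s=0$ the displayed quantity is therefore negative and has a positive derivative. This has two consequences.

First, (3) holds. For this $\chi$, its left side is a nonzero bilinear form in $(a,b)$ that is continuous in the supremum norm. Hence it is nonzero on an open dense set.

Second, $ab=0$, so at every $w$ one of the two models is exactly correct. The normalizers are then exact and $\mathrm{SQ}=\mathrm{FULL}$. Yet (2) gives

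$$\mathrm{DR}(T)=-\frac{8\epsilon}{1-\beta^2}\langle ad,b\rangle_T>0=\mathrm{FULL}(T).$$

Proposition 5 of Goldstein et al. is worded so that the correct model may vary with $w$, and in that form it is false. Their proof treats the case where one model is correct everywhere, and that case stands.

## 5 Related work

Exact independence gives equal risk across $\mathcal F$ (Veitch et al., 2021; Puli et al., 2022). The closest quantitative guarantee we know is that of Makar et al. (2022). They bound the risk gap by a multiple of the MMD, assuming that a function built from the loss lies in the MMD's function class. We make no such assumption, and we also prove lower bounds. For the different penalty used in invariant risk minimization, Rosenfeld et al. (2021) construct non-invariant predictors with very small penalty, and Kamath et al. (2021) show fragility to sampling error.

Slow approximation by Gaussian kernels is classical (Smale and Zhou, 2003). Oscillating perturbations are the standard tool for lower bounds in deconvolution (Fan, 1991). We borrow that idea and realize the perturbation as a predictor, which must evade both class-conditional penalties without seeing the label.

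The SQ estimator is not new. It applies the correction of Robins et al. (1994) to a kernel embedding before taking inner products, as Fawkes et al. (2024) and Martinez-Taboada et al. (2023) do for counterfactual distributions. Known lower bounds for doubly robust functionals (Balakrishnan et al., 2023; Bonvini et al., 2024) and for the MMD (Cribeiro-Ramallo et al., 2026) concern estimating a number. As population values, DR and SQ are both within $O(\epsilon_G\epsilon_m)$ of FULL, and our results separate them once they are optimized. The term $(\lambda\epsilon)^2$ in our upper bound parallels the fast rates of Foster and Syrgkanis (2023) for a fixed orthogonal loss.

## 6 Conclusion

Under Assumptions 1–3, the test loss of an MMD-penalized predictor is governed by how the kernel's spectrum compares with $e^{-2\pi\omega}$. With generic small model errors, the pairwise doubly robust penalty cannot reach the product rate. With a Gaussian kernel it reaches no polynomial rate. A Laplace kernel with per-sample correction removes both obstacles.

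These results concern population log loss, and they do not address sampling error or classification accuracy. The Gaussian effect is asymptotic. Ignoring constants, our lower bound exceeds $1/\lambda$ once $\log\lambda>4\pi^2(2/\sigma^2+\kappa)$, so it matters most for wide kernels and informative features. For Gaussian logits, we bracket the constant in the exponent but do not identify it.

## Appendix A. Basic inequalities

The penalties are bounded, so we need only consider predictors of finite risk. Taking $\omega=0$ gives $c/(1+\lambda)\le\Phi_-\le1$ for $\lambda\ge0$, and $\Phi_+\ge c/\lambda$ for $\lambda\ge2$. For nonnegative integrands, $\mathbb E[\,\cdot\mid y]\le4\mathbb E_0[\,\cdot\,]$.

**Decomposing the excess.** Put $\mathcal E_0=R_0(h)-R^\star\ge0$ and $\Gamma=\frac14\sum_y|\mathbb E[d\,\ell(yh)\mid y]|$. The worst member of $\mathcal F$ selects the worse nuisance group for each label. Hence

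$$\mathcal E=\mathcal E_0+\Gamma,\qquad R_\beta(h)-R^\star\ge\mathcal E_0-\beta\Gamma\ge-\mathcal E. \tag{4}$$

**Distance to $T$.** Let $\ell_T(t)=\mathbb E_0[\ell(Yt)\mid X]$. This function is convex, is minimized at $T$, and has second derivative $\ell''(t)\ge e^{-|t|}/4$. Therefore

$$\ell_T(h)-\ell_T(T)\ge\tfrac18e^{-|T|-1}\min(|h-T|,1)^2 .$$

Cauchy–Schwarz and $\mathbb Ee^{|T|}<\infty$ give

$$\operatorname{dist}(h):=\mathbb E_0\min(|h-T|,1)\le C\sqrt{\mathcal E_0}. \tag{5}$$

Because $k$ is bounded and Lipschitz,

$$|\langle\alpha_1,\alpha_2\rangle_h-\langle\alpha_1,\alpha_2\rangle_T|\le C\|\alpha_1\|_\infty\|\alpha_2\|_\infty\operatorname{dist}(h). \tag{6}$$

**Removing randomization.** By dominated convergence, clipping $h$ and rounding it to a finite grid $\{t_j\}$ changes $J$ arbitrarily little. The objective then depends only on integrals $\int P(h=t_j\mid x)\,\nu(dx)$ for finitely many finite signed measures $\nu$. These are atomless because $T$ has a density.

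The theorem of Dvoretzky et al. (1951) says that, for finitely many finite atomless measures, any randomized rule with finitely many values can be replaced by a deterministic rule with the same integrals. Apply it to the positive and negative parts of the measures $\nu$. Finally, $J$ is continuous in $L^1$, so a dense class has the same infimum.

## Appendix B. A predictor that evades the penalty

**Lemma 4.** *For every $\lambda\ge0$, there is a predictor $\tilde h$ with $|\tilde h-T|\le\sqrt{\Phi_-}$ and*

$$R_\beta(\tilde h)+2\lambda\,\mathrm{FULL}(\tilde h)\le R^\star-c\,\Phi_- .$$

*Proof.* Since $Q_+\ne Q_-$, there is $\psi(V)\in\{\pm1\}$ with $\mathbb E[\psi\mid Z=z]=\bar\psi+\gamma z$ and $\gamma>0$. For $\omega\ge0$, let

$$\phi(t)=c_0e^{-\kappa t^2/2}\cos(\omega t)/p(t)\in[-1,1].$$

Draw $B\in\{\pm1\}$ with $\mathbb E[B\mid X]=\phi(T)\psi(V)$, and set $\tilde h=T+sB$ for $s>0$.

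*The training loss falls.* Since $\ell''\le1/4$,

$$R_\beta(\tilde h)\le R^\star+s\,\mathbb E[BY\ell'(YT)]+s^2/8 .$$

Given $Y=y$, the variables $T$ and $V$ are independent and $\mathbb E[\psi\mid y]=\bar\psi+\beta\gamma y$. Also $p_y(t)\ell'(yt)=-\frac12p(t)\operatorname{sech}(t/2)$. Thus

$$\mathbb E[BY\ell'(YT)]=-\frac{\beta\gamma c_0}{2}\int e^{-\kappa t^2/2}\cos(\omega t)\operatorname{sech}(t/2)\,dt .$$

The Fourier transform of $\operatorname{sech}(t/2)$ is $2\pi\operatorname{sech}(\pi\xi)$. So the integral equals $2\pi\,\mathbb E\operatorname{sech}(\pi(\omega+\sqrt\kappa N))$ for a standard normal $N$. Using $\operatorname{sech}x\ge e^{-|x|}$, we get

$$R_\beta(\tilde h)\le R^\star-c\,se^{-\pi\omega}+s^2/8. \tag{7}$$

*The penalty stays small.* We have the exact identity $e^{i\xi\tilde h}=e^{i\xi T}(\cos s\xi+iB\sin s\xi)$. The cosine term has the same mean in both nuisance groups. Therefore

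$$\mathbb E[de^{i\xi\tilde h}\mid y]=2i\gamma c_0\sin(s\xi)\int e^{yt/2-\kappa t^2/2}\cos(\omega t)e^{i\xi t}\,dt .$$

This Gaussian integral has modulus at most $C\sum_\pm e^{-(\xi\pm\omega)^2/2\kappa}$. By (1) and the evenness of $S$,

$$\mathrm{FULL}(\tilde h)\le Cs^2\bar S(\omega). \tag{8}$$

Choose $\omega$ so that $F:=e^{-2\pi\omega}/(1+\lambda\bar S(\omega))\ge\Phi_-/2$. Set $s=c_2e^{-\pi\omega}/(1+\lambda\bar S(\omega))$. By (7) and (8),

$$R_\beta(\tilde h)+2\lambda\,\mathrm{FULL}(\tilde h)\le R^\star-(cc_2-Cc_2^2)F .$$

Also $s^2\le c_2^2F$. A small constant $c_2\le1$ gives both claims. ∎

**Lower bound in Proposition 1.** By Lemma 4, solutions have $R_\beta(h)\le J(h)\le R^\star-c\Phi_-$. Since $R_0(h)\ge R^\star$,

$$R_{-\beta}(h)=2R_0(h)-R_\beta(h)\ge R^\star+c\Phi_- .\qquad ∎$$

## Appendix C. Upper bounds for squared penalties

In this appendix, $\tilde d$ is a function of $W$ with $\mathbb E[\tilde d\mid Y]=0$ and $\|\tilde d-d\|_\infty\le\delta$, where $\delta$ is sufficiently small.

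**Lemma 5.** *For every $h$ and $\lambda\ge2$,*

$$R_\beta(h)+\lambda\|\tilde d\|_h^2\ge R^\star+c\,\mathcal E(h)-C(\Phi_++\delta).$$

*Proof.* Put $\beta_1=(1+\beta)/2$, $L=\log\lambda$ and $M=2L/(1-\beta_1)$. Define

$$g(t)=\ell(t)-2\ell(t+2M)+\ell(t+4M)=\int_0^{2M}\!\!\int_0^{2M}\ell''(t+x+x')\,dx\,dx',$$

and let $f=\ell-g$. Since $\ell$ is convex and decreasing, $0\le f,g\le\ell$. Also $f(t)\le2e^{-M}$ for $t\ge-M$. The logistic density $\ell''$ has Fourier transform $\pi\xi/\sinh\pi\xi$, so

$$|\hat g(\xi)|\le CL^2(1+|\xi|)e^{-\pi|\xi|}.$$

Split $g=g_1+g_2$, where $\hat g_1$ is the restriction of $\hat g$ to $\Omega=\{\xi:|\xi|\le L,\ \lambda S(\xi)\ge1\}$. Write $\Phi=\Phi_+/L^{10}\ge c/\lambda$. On $\Omega$ we have $e^{-2\pi|\xi|}/S(\xi)\le2\lambda\Phi$. On $[-L,L]\setminus\Omega$ we have $e^{-2\pi|\xi|}\le2\Phi$. Consequently,

$$\int_\Omega\frac{|\hat g|^2}{S}\le C\lambda\Phi_+,\qquad \|g_2\|_\infty+\|g_2'\|_\infty\le C\big(L^5\sqrt\Phi+L^4\lambda^{-\pi}\big)\le C\sqrt{\Phi_+}. \tag{9}$$

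We bound the contribution to $\Gamma$ of each term in $\ell=g_1+g_2+f$.

*The term $g_1$.* Fourier inversion, Cauchy–Schwarz, (1) and (9) give

$$|\mathbb E[\tilde d\,g_1(yh)\mid y]|\le C\sqrt{\lambda\Phi_+}\,\|\tilde d\|_h .$$

Since $|g_1|\le\ell+C\sqrt{\Phi_+}$, replacing $\tilde d$ by $d$ adds at most $C\delta(1+\mathcal E_0+\sqrt{\Phi_+})$.

*The term $g_2$.* Invariance of $T$ gives $\mathbb E[d\,g_2(yT)\mid y]=0$. Subtracting this and using (5) and (9) bounds the contribution by $C\sqrt{\Phi_+\mathcal E_0}$.

*The term $f$.* Since $f\ge0$, its contribution is at most

$$\mathbb E_0f(Yh)\le2e^{-M}+\mathbb E_0[\ell_T(h)\mathbf 1\{|h|>M\}].$$

With $\mu=1/(1+e^{|T|})$, we have $\ell_T(h)\ge\mu|h|$ and

$$\ell_T(T)=\log(1+e^{-|T|})+\mu|T|\le\mu(2+|T|).$$

Suppose $|h|>M$. If $2+|T|\le(1-\beta_1)M$, then $\ell_T(T)\le(1-\beta_1)\ell_T(h)$. Otherwise $2+|T|>2L$, and so $\ell_T(T)\le C/\lambda$. In both cases,

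$$\ell_T(h)\le\frac{\ell_T(h)-\ell_T(T)}{\beta_1}+\frac C\lambda .$$

The contribution of $f$ is thus at most $\mathcal E_0/\beta_1+C/\lambda$.

*Combining the terms.* The three bounds give

$$\Gamma\le(\beta_1^{-1}+C\delta)\mathcal E_0+C\sqrt{\Phi_+\mathcal E_0}+C\sqrt{\lambda\Phi_+}\,\|\tilde d\|_h+C(\Phi_++\delta).$$

Multiply by $\beta_2=(\beta+\beta_1)/2$, which is less than $\beta_1$. For small $\delta$, Young's inequality yields

$$\beta_2\Gamma\le(1-c)\mathcal E_0+\lambda\|\tilde d\|_h^2+C(\Phi_++\delta).$$

Together with (4), this gives

$$R_\beta(h)-R^\star+\lambda\|\tilde d\|_h^2\ge c\,\mathcal E_0+(\beta_2-\beta)\Gamma-C(\Phi_++\delta).$$

The claim follows because $\beta_2>\beta$. ∎

**Lemma 6.** *There is a predictor $h^\circ$ with $\|\tilde d\|_{h^\circ}=0$, $R_\beta(h^\circ)\le R^\star+C\delta$ and $\operatorname{dist}(h^\circ)\le C\delta$.*

*Proof.* If $\delta=0$, take $T$. Otherwise let $\bar P$ be the law of $T$, and define

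$$\nu_y(A)=\mathbb E[\tilde d\,\mathbf 1\{T\in A\}\mid y]=\mathbb E[(\tilde d-d)\mathbf 1\{T\in A\}\mid y].$$

This signed measure has total mass zero. Its density $j_y$ with respect to $\bar P$ satisfies $|j_y|\le2\delta$.

Take $\psi$ from Lemma 4, and put $w_1=\psi(V)$ and $w_2=\psi(V)\operatorname{sign}T$. The $2\times2$ matrix with entries $\mathbb E[dw_i\mid y]$ has rows $2\gamma\,(1,\mathbb E[\operatorname{sign}T\mid y])$. It is invertible, because

$$\mathbb E[\operatorname{sign}T\mid Y=1]-\mathbb E[\operatorname{sign}T\mid Y=-1]=\int|p_+-p_-|>0 .$$

For small $\delta$, its inverse stays bounded when $d$ is replaced by $\tilde d$. So there are linear combinations $v_\pm(X)$ of $w_1,w_2$ with $|v_\pm|\le C_1$ and $\mathbb E[\tilde d\,v_{y'}\mid y]=\mathbf 1\{y=y'\}$.

Let $\rho=4C_1\delta<1$. With probability $1-\rho$, let $h^\circ=T$. Otherwise draw $h^\circ$ from the $\bar P$-density

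$$1-\frac{1-\rho}{\rho}\sum_yv_y(X)j_y(t),$$

which lies in $[0,2]$ and integrates to one. For every Borel set $A$,

$$\mathbb E[\tilde d\,\mathbf 1\{h^\circ\in A\}\mid y]=(1-\rho)\nu_y(A)+\rho\bar P(A)\,\mathbb E[\tilde d\mid y]-(1-\rho)\nu_y(A)=0 .$$

So the penalty vanishes. Finally, $\operatorname{dist}(h^\circ)\le\rho$ and $R_\beta(h^\circ)\le R^\star+2\rho(\log2+\mathbb E|T|)$. ∎

**Proposition 3 and the upper bound in Proposition 1.** Each nuisance group has conditional probability at least $(1-\beta)/2$, so $\|d_q-d\|_\infty\le C\delta$. Also $\mathbb E[d_q\mid Y]=0$. Apply both lemmas with $\tilde d=d_q$. By Lemma 6, solutions satisfy $J(h)\le R^\star+C\delta+\Phi_+$. Lemma 5 then gives $\mathcal E(h)\le C(\Phi_++\delta)$. The FULL penalty is the case $\delta=0$. ∎

## Appendix D. The pairwise doubly robust penalty

We prove Proposition 2. Let $\tau=\lambda\epsilon$. By (2), the objective differs by a constant from

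$$\bar J(h)=R_\beta(h)-R^\star+\lambda\,\mathrm{SQ}(h)-\tau\,[D(h)-D(T)].$$

By (5) and (6),

$$|D(h)-D(T)|\le C\operatorname{dist}(h)\le C\sqrt{\mathcal E(h)}. \tag{10}$$

**Upper bound.** Apply Lemma 6 to the weight $d_q$ of SQ, which is within $C\epsilon$ of $d$. This gives $\bar J(h^\circ)\le C\epsilon+C\tau\epsilon$. Lemma 5 and (10) give

$$\bar J(h)\ge c\,\mathcal E-C(\Phi_++\epsilon)-C\tau\sqrt{\mathcal E}.$$

So solutions satisfy $\mathcal E\le C(\Phi_++\epsilon+\tau\epsilon+\tau^2)$. The claim follows from $\epsilon\le\lambda^{-2}+\tau^2$ and $\tau\epsilon\le\tau^2$.

**Lower bound.** Since $\mathrm{SQ}\ge0$, (4) and (10) show that every predictor satisfies

$$\bar J(h)\ge-\mathcal E(h)-C\tau\sqrt{\mathcal E(h)}. \tag{11}$$

We compare solutions with two predictors, using $\mathrm{SQ}\le2\,\mathrm{FULL}+C\epsilon^2$. The first is $\tilde h$ from Lemma 4, for which

$$\bar J(\tilde h)\le-c\,\Phi_-+C\tau\epsilon+C\tau\sqrt{\Phi_-}. \tag{12}$$

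The second is $h_s=T+s\chi(T)$, with the sign of $\chi$ chosen to make (3) positive. It is invariant, so $\mathrm{FULL}(h_s)=0$ and $R_\beta(h_s)=R_0(h_s)\le R^\star+s^2/8$.

The two arguments of the inner product defining $D$ are uniformly within $C(\epsilon_G+\epsilon_m)$ of $ad$ and $4b/(1-\beta^2)$. By (6), replacing them with these limits changes $D(h_s)-D(T)$ by at most $C(\epsilon_G+\epsilon_m)s$. So, for small errors, (3) provides constants $c_3,s_0>0$ with

$$D(h_s)-D(T)\ge c_3s\qquad\text{for }0\le s\le s_0 .$$

Put $\bar\tau=\min(1,\tau)$ and $s=\min(c_3,s_0)\,\bar\tau$. Then

$$\bar J(h_s)\le s^2/8+C\tau\epsilon-c_3\tau s\le-c\,\tau\bar\tau+C\tau\epsilon. \tag{13}$$

Fix a small constant $c_4\le1$.

*Case 1: $\tau\le c_4\sqrt{\Phi_-}$.* Here $\epsilon\le\sqrt{\Phi_-}$. For $\lambda\ge1$ this follows from $\epsilon\le\tau$. For $\lambda<1$ it follows from $\Phi_-\ge c$ and the smallness of $\epsilon$. With $c_4$ small enough, (12) gives $\bar J(\tilde h)\le-c\Phi_-$. By (11), solutions satisfy

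$$\mathcal E+C\sqrt{\Phi_-\mathcal E}\ge c\,\Phi_- .$$

Hence $\mathcal E\ge c\Phi_-$. This suffices because $\bar\tau^2\le\Phi_-$.

*Case 2: $\tau>c_4\sqrt{\Phi_-}$.* Since $\Phi_-\ge c/(1+\lambda)$, we have $\lambda\sqrt{1+\lambda}\ge c/\epsilon$. Thus $\epsilon/\bar\tau=\max(\epsilon,1/\lambda)$ tends to zero with $\epsilon$, uniformly over this case. For small errors, (13) gives $\bar J(h_s)\le-c\tau\bar\tau$. By (11), solutions satisfy

$$\mathcal E+C\tau\sqrt{\mathcal E}\ge c\,\tau\bar\tau .$$

Hence $\mathcal E\ge c\bar\tau^2$. This suffices because $\bar\tau^2\ge c_4^2\Phi_-$. ∎

## Appendix E. Rates for the three kernels

Write $\Phi$ for the supremum in the definition of $\Phi_+$, and let $\lambda\ge2$.

**Laplace.** Here $S(\xi)\propto(1+\sigma^2\xi^2)^{-1}$. So $\Phi\le C/\lambda$, and we already know that $\Phi_-\ge c/\lambda$.

**Cauchy.** Here $S(\xi)=\frac\sigma2e^{-\sigma|\xi|}$. The inequality $1+x\ge x^\theta$ gives $\Phi\le C\lambda^{-\theta}$. Also $\bar S(\omega)\le C(1+\omega^2)e^{-\sigma\omega}$. Taking $\omega=0$ or $\omega=(\log\lambda)/\sigma$ gives $\Phi_-\ge c\lambda^{-\theta}/\log^2\lambda$.

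**Gaussian.** Here $S(\xi)\propto e^{-\xi^2/K_0}$ with $K_0=2/\sigma^2$. Put $\omega_*=\sqrt{K_0\log\lambda}$. For $\omega\ge\omega_*$, the ratio defining $\Phi$ is at most $e^{-2\pi\omega_*}$. On $[0,\omega_*]$ it is at most $C\lambda^{-1}e^{\omega^2/K_0-2\pi\omega}$, which is largest at an endpoint. Hence $\Phi\le Ce^{-2\pi\omega_*}$.

Completing the square gives $\bar S(\omega)\le C(1+\omega^2)e^{-\omega^2/(K_0+\kappa)}$. At $\omega=1+\sqrt{(K_0+\kappa)\log\lambda}$ we have $\lambda\bar S(\omega)\le C$. So

$$\Phi_-\ge c\,e^{-2\pi\sqrt{(K_0+\kappa)\log\lambda}} .$$

**The best weight for DR.** The function $\Phi_-$ is nonincreasing. For any $\lambda_*\le1/\epsilon$, Proposition 2 therefore bounds the excess at every $\lambda$ from below by

$$c\min\{\Phi_-(\lambda_*),(\lambda_*\epsilon)^2\}.$$

For the Cauchy kernel, take $\lambda_*=\epsilon^{-2/(2+\theta)}$ here and use the same weight in the upper bound. The Laplace kernel is handled identically with $\theta=1$. For the Gaussian kernel, take $\lambda_*=1/\epsilon$ in the lower bound and $\lambda=\epsilon^{-1}e^{-\pi\sqrt{K_0\log(1/\epsilon)}}$ in the upper bound. The latter weight satisfies $\sqrt{\log\lambda}=\sqrt{\log(1/\epsilon)}-O(1)$. These choices give the last column of the table in Section 4.2. ∎
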